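\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbb I(#1)}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Degree Thresholds for Closure of Stochastic Block Models under Edge Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge-flip mechanism turns a stochastic block model (SBM) into another SBM with the same communities, but the guarantees for clustering its output require node degree greater than $\sqrt n$. We determine how far any mechanism with this closure property can improve on edge flipping, allowing a trusted curator and an error $\eta\in[0,1/4]$ in total variation. We assume pure $\eps$--edge differential privacy with $\eps\le1$, a fixed number of blocks of linear size, and a fixed positive connectivity matrix with distinct rows, scaled to degree $d$. We prove that a consistently clusterable SBM can be released if and only if $\eps d\gg\sqrt{\min\{n,\log(n/\eta)\}}$. Exact closure therefore forces the $\sqrt n$ barrier even without locality. Polynomially small error lowers it to $\sqrt{\log n}$, well below the degree needed to recover all labels. If the output must be as sparse as the input, these two thresholds become $n^{2/3}$ and $(\log n/\log\log n)^{2/3}$ for fixed $\eps$. Our matching mechanism uses the connectivity matrix and is not computationally efficient.
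\end{abstract}

\section{Introduction}

Much of the theory of community detection concerns a single draw from the stochastic block model (SBM) of \citet{holland}; see \citet{lei} and \citet{abbe}. When edges are confidential, one way to retain all of this theory is to publish a differentially private (DP) synthetic network that is itself an SBM on the true communities. \citet{hehir} observed that flipping edges at random has this \emph{closure} property. At a fixed privacy budget, however, their consistency results require degree $d=\omega(\sqrt n)$. They suggest that this limitation is inherent to locally private synthetic networks, and they point to non-local and sparsity-preserving mechanisms as possible remedies.

We consider how much these remedies can achieve while keeping closure. If closure is exact, a curator gains nothing in the order of the threshold. If it is exact for every labeling, no mechanism separates any pair of blocks better than edge flipping, even by a constant factor (Theorem~\ref{thm:exact}). The situation changes when the output may be within total variation distance $\eta$ of an SBM. We give matching bounds in terms of $\eta$ and the density of the output. Table~\ref{tab} lists some cases.

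\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Closure error & Output of any density & Output as sparse as input\\
\midrule
$\eta=0$ & $n^{1/2}$ & $n^{2/3}$\\
$\eta=\exp(-n^{a})$, $0<a<1$ & $n^{a/2}$ & $(n^a/\log n)^{2/3}$\\
$n^{-O(1)}\le\eta\le1/4$ & $(\log n)^{1/2}$ & $(\log n/\log\log n)^{2/3}$\\
\bottomrule
\end{tabular}
\caption{In the model of Section~\ref{sec:models}, with known connectivity matrix and pure edge DP at fixed $\eps\le1$, a consistently clusterable SBM can be released exactly when $d$ grows faster than the entry shown.}
\label{tab}
\end{table}

The closest earlier work concerns private estimation of the labels. \citet{seif} study exact recovery under edge DP. For two balanced blocks and fixed $\eps$, \citet{chen} show that a curator can cluster consistently whenever $d\to\infty$. They also show that recovering all labels with probability $1-\eta$ under pure DP requires $\eps d=\Omega(\log(n/\eta))$. Recovering the labels exactly and then drawing a new network thus requires the square of our threshold. Our lower bound applies where private clustering is easy, and our mechanism works where exact recovery is impossible. Private synthetic graphs that preserve cuts \citep{elias,liumeng} do not prescribe the law of the output. Closure is a form of private sampling, which \citet{rsss} introduced for independent records from a common distribution. Here there is one network, and all $n$ latent labels must be carried into the output. To our knowledge, the thresholds in Table~\ref{tab} have not previously been determined.

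Section~\ref{sec:models} fixes notation. Section~\ref{sec:closure} defines closure and establishes the optimality of edge flipping. Section~\ref{sec:method} describes our mechanism, and Section~\ref{sec:results} states the bounds. Limitations are discussed in Section~\ref{sec:discussion}, and the remaining proofs are in Section~\ref{sec:proofs}.

\section{Network Models and Notation}
\label{sec:models}

For $\theta\in[k]^n$ and symmetric $B\in[0,1]^{k\times k}$, we write $Y\sim\SBM(\theta,B)$ if $Y$ is an undirected network whose entries $Y_{ij}$, $i<j$, are independent $\Ber(B_{\theta_i\theta_j})$ variables. We fix $k\ge2$, $\beta\in(0,1/k)$, and a symmetric $B_0\in(0,1]^{k\times k}$ with distinct rows and smallest entry $b_0$. Unless stated otherwise,
$$
B=\frac dnB_0,\qquad 0<d\le n,\qquad 0<\eps\le1,\qquad h=\eps d,
$$
and $\theta$ lies in the set $\Theta$ of labelings with at least $\beta n$ nodes in every block. All constants, and the meaning of ``large $n$,'' depend only on $k,\beta,B_0$. The positive constants $c,C$ may change from line to line.

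The misclassification $L(\theta,\hat\theta)$ is the fraction of wrong labels, minimized over permutations of $[k]$. A sequence of matrices $B'$ is \emph{clusterable} if some estimator based on $Z\sim\SBM(\theta,B')$ has $\sup_{\theta\in\Theta}E\,L(\theta,\hat\theta)\to0$. The \emph{signal} of $B'$ is
$$
s(B')=n\max_{a,a',b}H^2(B'_{ab},B'_{a'b}),\qquad
H^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2 .
$$
We write $\KL(x\|y)$ for the divergence between Bernoulli laws, $\|A\|_\infty$ for the largest absolute row sum of a matrix, and $\osc f=\max f-\min f$.

\section{Closure as a Constraint on Privacy Mechanisms}
\label{sec:closure}

\subsection{Defining Closure}

A mechanism $\M$ satisfies \emph{$\eps$--edge DP} if $P(\M(Y)\in E)\le e^\eps P(\M(Y')\in E)$ for every event $E$ and all networks $Y,Y'$ differing in one edge \citep{dwork}. Relationship DP, the local notion used by \citet{hehir}, implies edge DP. Our lower bounds therefore cover local mechanisms too.

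\begin{definition}[Closure]
Let $\eta\in[0,1/4]$ and $D\in[1,n]$. A mechanism $\M$ is \textbf{$\eta$-closed with target $B'$} if, for every $\theta\in\Theta$ and $Y\sim\SBM(\theta,B)$, the law of $\M(Y)$ is within total variation distance $\eta$ of $\SBM(\theta,B')$. It has \textbf{output degree at most $D$} if $\max B'\le D/n$.
\end{definition}

The mechanism may depend on every parameter except $\theta$. Privacy must hold for all inputs. Any guarantee proved for $\SBM(\theta,B')$ holds for $\M(Y)$, with its failure probability increased by at most $\eta$.

Our bounds are expressed through
$$
\ell=\log\frac n\eta,\quad \Lambda=\min\{n,\ell\},\quad \bar D=\min\{D,\Lambda\},\quad
\Delta=\min\Big\{n,\frac{\ell}{\log(e\ell/\bar D)}\Big\},
$$
where $\ell=\infty$ and $\Delta=n$ if $\eta=0$. Informally, $\Delta$ is the largest degree that appears with probability $\eta$ in a network of average degree $\bar D$. For $u\ge1$ we have $1\le\log(eu)\le u$ and $\log^2(eu)\le4u/e$. It follows that
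\begin{equation}
\label{eq:delta}
\bar D\le\Delta\le\Lambda,\qquad \Delta^2\ge\Lambda\bar D/2,\qquad \bar D=\Delta=\Lambda\ \text{ if } D\ge\Lambda .
\end{equation}

\subsection{The Edge-Flip Mechanism}

The edge-flip mechanism $\M_\eps$ flips each entry independently with probability $1/(e^\eps+1)$. For every $\theta\in[k]^n$, it maps $\SBM(\theta,B)$ to $\SBM(\theta,\tau_\eps(B))$, where
$$
\tau_\eps(p)=\frac{1+(e^\eps-1)p}{e^\eps+1}
$$
is applied entrywise \citep[Corollary 3.3]{hehir}. Randomized response is known to be extremal for a single private bit \citep{kov}. The next lemma applies this idea to one edge at a time.

\begin{lemma}
\label{lem:edge}
Let $\eps>0$, let $\M$ satisfy $\eps$--edge DP, and let $Y$ have independent entries. Write $Q_p$ for the law of $\M(Y)$ when one specified entry has mean $p$, the other means being fixed. For $p\ge q$ and every event $E$,
$$
\frac{1-\tau_\eps(p)}{1-\tau_\eps(q)}\,Q_q(E)\le Q_p(E)\le\frac{\tau_\eps(p)}{\tau_\eps(q)}\,Q_q(E).
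$$
\end{lemma}

\begin{proof}
Let $f(y)$ be the probability of $E$ given that the specified entry equals $y$. Either $f\equiv0$ or $r=f(1)/f(0)\in[e^{-\eps},e^\eps]$. The ratio $(1-p+pr)/(1-q+qr)$ is nondecreasing in $r$, and its values at $r=e^{\mp\eps}$ are the two stated factors.
\end{proof}

Both $\tau_\eps(p)/\tau_\eps(q)$ and $(1-\tau_\eps(q))/(1-\tau_\eps(p))$ are at most $1+(e^\eps-1)(p-q)$. In the setting of Section~\ref{sec:models}, changing one label changes at most $n-1$ means, each by at most $d/n$. Since $e^\eps-1\le2\eps$,
\begin{equation}
\label{eq:onelabel}
P_\theta(\M(Y)\in E)\le e^{2h}P_{\theta'}(\M(Y)\in E)\quad\text{if $\theta,\theta'$ differ at one node.}
\end{equation}
Comparisons of this kind also underlie the lower bound of \citet{chen}. Closure lets us apply them to very rare events, where the likelihood ratios of an SBM are largest.

\begin{theorem}
\label{thm:exact}
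Let $n\ge2$ and $\eps>0$, and let $B,B'\in[0,1]^{k\times k}$ be any symmetric matrices. Suppose that an $\eps$--edge DP mechanism $\M$ maps $\SBM(\theta,B)$ exactly to $\SBM(\theta,B')$ for every $\theta\in[k]^n$. Then for all $a,a',b$, a single binary channel maps $\Ber(\tau_\eps(B_{ab}))$ to $\Ber(B'_{ab})$ and $\Ber(\tau_\eps(B_{a'b}))$ to $\Ber(B'_{a'b})$. In particular, $s(B')\le s(\tau_\eps(B))$.

If $B$ has one value on the diagonal and one off it, then under every $\theta$, $\M(Y)$ has the law of $\M_\eps(Y)$ followed by one fixed binary channel applied independently to each entry.
\end{theorem}

\begin{proof}
Put $p=\tau_\eps(B_{ab})$, $q=\tau_\eps(B_{a'b})$, $x=B'_{ab}$ and $y=B'_{a'b}$, and assume $p\ge q$. Compare the labelings $(a,b,\dots,b)$ and $(a',b,\dots,b)$ on the event that node 1 is adjacent to every other node in the output. Applying Lemma~\ref{lem:edge} to the $n-1$ entries at node 1 and taking $(n-1)$-th roots gives
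$$
\frac{1-p}{1-q}\,y\le x\le\frac pq\,y .
$$
The event that node 1 is isolated gives the same inequalities with $1-x,1-y$ in place of $x,y$. If $p=q$, then $x=y$ and a constant channel suffices. Otherwise, let $f$ be the affine function with $f(p)=x$ and $f(q)=y$. Then
$$
f(0)=\frac{py-qx}{p-q}\ge0,\qquad f(1)=\frac{(1-q)x-(1-p)y}{p-q}\ge0,
$$
and likewise for $1-f$. The required channel maps a bit $z$ to $\Ber(f(z))$. The bound on $s(B')$ follows by data processing.

For the last claim, permuting the block names leaves the input law unchanged, and hence the output law. So $B'$ also has one value on the diagonal and one off it. Take $a=b\ne a'$.
\end{proof}

\section{A Closed Mechanism for Sparse Networks}
\label{sec:method}

Our mechanism first converts the network into labels with independent errors of a known rate. It then converts these noisy labels into a network on the true labels. Let
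$$
K_\gamma=(1-\gamma)\mathbf I_k+\frac\gamma k\mathbf 1_k\mathbf 1_k^T,
$$
and call a draw from $K_\gamma(\theta_i,\cdot)$ a \emph{$\gamma$-label} of node $i$. If the laws $P_1,\dots,P_k$ have average $\bar P$, then
\begin{equation}
\label{eq:downshift}
\sum_bK_\gamma(a,b)\,\frac{P_b-\gamma\bar P}{1-\gamma}=P_a .
\end{equation}
Thus a $\gamma$-label suffices to sample exactly from $P_{\theta_i}$, provided that $P_b\ge\gamma\bar P$ for all $b$. This is the downshift of \citet{hehir}, applied to labels.

We use the parameters
$$
g=\frac h2,\quad B^\circ=\frac gnB_0,\quad \gamma=e^{-c_*g},\quad \gamma_0=\frac{b_0}2,\quad
M=\Big\lfloor\frac{c_*g}{\log(k/\gamma_0)}\Big\rfloor,
$$
and $\lambda=\min\{1/2,1/\log(2/b_0)\}$. The constant $c_*$, and the constant $C_*$ below, are fixed in Section~\ref{sec:labelproof}. Since $(\gamma_0/k)^M\ge\gamma$, identity \eqref{eq:downshift} turns one $\gamma$-label into $M$ independent $\gamma_0$-labels. The target is
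\begin{equation}
\label{eq:target}
B'=\rho\big((1-t)\mathbf 1_k\mathbf 1_k^T+t\,\mathbf I_k\big),\qquad \rho=\min\{\bar D/n,1/2\},\quad 0<t\le1/2 .
\end{equation}
For $x\in[k]^n$, let $F_Z(x)$ be the probability of the network $Z$ under $\SBM(x,B')$. Define
$$
G_Z(\xi)=\sum_{x\in[k]^n}F_Z(x)\prod_{i=1}^nK_\gamma^{-1}(\xi_i,x_i),\qquad \xi\in[k]^n.
$$
For each $\xi$ these numbers sum to one over $Z$, but some may be negative.

\begin{algorithm}[h]
\caption{Closed Synthetic Network}
\label{alg:main}
\begin{enumerate}
\item Keep each edge of $Y$ with probability $\eps/2$, obtaining $Y^\circ$. Independently give each pair of nodes a uniform color in $\{0,1,2\}$, and place each node in $V_1$ or $V_2$ by a fair coin.
\item Draw a pilot $\hat\theta\in\Theta$ with probability proportional to the $\lambda$-th power of the likelihood of the color-0 entries of $Y^\circ$ under $\SBM(\hat\theta,B^\circ)$.
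\item If $g\ge C_*\log n$, draw $\xi$ from \eqref{eq:global}. Otherwise, for $r=1,2$, set the pool $U$ to $V_r$ and compute $\xi_i=\textsc{Label}(i)$ for each $i\notin V_r$ in turn.
\item Return $Z$ with probability proportional to $\max\{G_Z(\xi),0\}$.
\end{enumerate}
\end{algorithm}

Step 2 is the exponential mechanism \citep{mt}, which \citet{seif} and \citet{chen} also apply to block models. Step 4 uses the positive part of a signed kernel, as in the reductions of \citet{lou}; see also \citet{bbh}.

\paragraph{Step 3 at high degree.} Identify two labelings in $\Theta$ if they differ by a permutation of $[k]$ that preserves $B_0$, and write $[\theta]$ for the resulting class. Let $T(u,v)$ be the probability that $[\hat\theta]=v$ when $[\theta]=u$. Let $\Psi_\xi(u)$ be the average of $K_\gamma^{\otimes n}(\theta,\xi)$ over $\theta\in u$. We draw $\xi$ with probability
\begin{equation}
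\label{eq:global}
(T^{-1}\Psi_\xi)([\hat\theta]).
\end{equation}
Section~\ref{sec:labelproof} shows that this is a probability distribution.

\paragraph{Step 3 at low degree.} Here the pilot may make many errors. Refining a pilot through node neighborhoods is standard \citep{mns}, but the resulting error rates depend on the pilot's unknown mistakes. We need to remove this dependence.

For a set $R$ of nodes, put $R_b=\{j\in R:\hat\theta_j=b\}$. The \emph{vote} of a node $i\notin R$ is the first $a\in[k]$ minimizing
$$
\max_b\big|N_b-|R_b|B^\circ_{ab}\big|,\qquad N_b=\sum_{j\in R_b}Y^\circ_{ij}+\mathrm{Laplace}(1),
$$
with independent Laplace variables. Let $\mathcal V_R(p)$ be the law of the vote when the entries $Y^\circ_{ij}$ are independent $\Ber(p_j)$. It is affine in each $p_j$. The confusion matrix of the vote, which the mechanism does not know, is
$$
K(a,\cdot)=\mathcal V_R\big((B^\circ_{a\theta_j})_{j\in R}\big).
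$$
Now let $S$ contain each node of $R$ independently with probability $g^2/n$, and let $z_j$ be independent $\gamma_0$-labels. Set
\begin{equation}
\label{eq:khat}
\hat K(a,\cdot)=\mathcal V_R(\hat p^{\,a}),\qquad \hat p^{\,a}_j=\frac n{g^2}\,\ind{j\in S}\,(B^\circ K_{\gamma_0}^{-1})_{az_j}.
\end{equation}
By the choice of $\gamma_0$, the entries of $B^\circ K_{\gamma_0}^{-1}$ lie in $[0,2g/n]$. Hence the $\hat p^{\,a}_j$ lie in $[0,2/g]$. They are independent over $j$ and have means $B^\circ_{a\theta_j}$, so $E\hat K=K$.

Algorithm~\ref{alg:label} uses independent copies of $\hat K$ to cancel $K$, and it obtains the labels that it needs by calling itself. Random estimation of a Neumann series goes back to von Neumann and Ulam \citep{forsythe}. Its use for sampling is in the spirit of a Bernoulli factory \citep{keane}.

\begin{algorithm}[h]
\caption{$\textsc{Label}(i)$, with color $r$ and a pool $U$ shared by all calls in the pass}
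\label{alg:label}
\begin{enumerate}
\item Let $R=\{j\in U:\{i,j\}\text{ has color }r\}$, and compute the vote $v$ of $i$.
\item With probability $1-\gamma$, set $W=0$. Otherwise the call is \emph{active}:
\begin{enumerate}
\item Draw independent subsets $S_1,\dots,S_M$ of $R$ at rate $g^2/n$, and remove their union from $U$.
\item For each $j$ in the union in turn, call $\textsc{Label}(j)$. Expand its result by \eqref{eq:downshift} into $M$ labels $z_{j,1},\dots,z_{j,M}$ at noise level $\gamma_0$.
\item Form $\hat K_m$ from $S_m$ and $(z_{j,m})_j$ by \eqref{eq:khat}, and set
$$W=\gamma^{-1}\sum_{m=1}^M(\mathbf I-\hat K_1)\cdots(\mathbf I-\hat K_m).$$
\end{enumerate}
\item The rows of $(\mathbf I+W)K_\gamma$ sum to one. If this matrix is nonnegative, return a draw from its row $v$. Otherwise return 1.
\end{enumerate}
\end{algorithm}

The two stages have the following guarantees.

\begin{lemma}
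\label{lem:labels}
Let $n$ be large and $g\ge C\sqrt{\log n}$. Steps 1--3 of Algorithm~\ref{alg:main} release $\xi$ with $\eps$--edge DP. For $\theta\in\Theta$ and $Y\sim\SBM(\theta,B)$, the law of $\xi$ is within total variation distance $e^{-cg^2}$ of a mixture of the laws $K_\gamma^{\otimes n}(\pi\theta,\cdot)$ over permutations $\pi$ of $[k]$. The distance is zero if $g\ge C_*\log n$.
\end{lemma}

\begin{lemma}
\label{lem:network}
Suppose $\gamma e^{52t\Delta}\le1/3$. For every $\theta\in[k]^n$ and $\xi\sim K_\gamma^{\otimes n}(\theta,\cdot)$, the output of Step 4 is within total variation distance $\eta/2$ of $\SBM(\theta,B')$.
\end{lemma}

\section{Signal Bounds for Closed Mechanisms}
\label{sec:results}

Throughout this section we use the setting of Section~\ref{sec:models}, with $\eta\in[0,1/4]$, $D\in[1,n]$ and $n$ large. Put
$$
t_*=\min\{1,\eps d/\Delta\}.
$$

\begin{theorem}
\label{thm:lower}
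Suppose $\eps d\le\ell/10$, which is no restriction when $\eta=0$. If an $\eps$--edge DP mechanism is $\eta$-closed with target $B'$ and has output degree at most $D$, then
$$
s(B')\le C(1+\bar Dt_*^2).
$$
\end{theorem}

\begin{theorem}
\label{thm:upper}
Suppose $\eps d\ge C\sqrt\Lambda$. With $t=ct_*$, Algorithm~\ref{alg:main} satisfies $\eps$--edge DP, is $\eta$-closed with target \eqref{eq:target}, and has output degree at most $D$. Its signal satisfies $s(B')\ge c'\bar Dt_*^2$ for a constant $c'>0$.
\end{theorem}

If $\eps d<C\sqrt\Lambda$, then $\bar Dt_*^2$ is bounded by \eqref{eq:delta}. So for all $\eps d\le\ell/10$, the supremum $s_*$ of the attainable signals satisfies
$$
1+s_*\asymp1+\bar Dt_*^2 .
$$
With no constraint on density, $\bar Dt_*^2=(\eps d)^2/\min\{n,\log(n/\eta)\}$ in this range.

Some restriction of the form $\eps d=O(\ell)$ is needed in Theorem~\ref{thm:lower}. Once $\eps d\ge C\ell$, Lemma~\ref{lem:pilot} and a union bound show that the pilot finds the true partition with probability at least $1-\eta$. Any permutation-invariant target can then be sampled.

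\begin{corollary}
\label{cor:threshold}
Let $\eps,d,\eta,D$ vary with $n$, with $D\to\infty$. There is a sequence of $\eps$--edge DP, $\eta$-closed mechanisms with output degree at most $D$ and clusterable targets if and only if
$$
\eps d\,\sqrt{\bar D}/\Delta\to\infty .
$$
\end{corollary}

Taking $D=n$ gives the condition $\eps d/\sqrt\Lambda\to\infty$, and taking $D=d$ gives the last column of Table~\ref{tab}. For $\eta=0$, keeping each edge of $\M_\eps(Y)$ with probability $D/n$ already gives signal of order $D(\eps d/n)^2$. Under exact closure, thinned edge flipping therefore attains the optimal order of $1+s_*$ at every density.

Closure also lets us use ordinary spectral clustering. The non-private bound of \citet{lei}, in the form of \citet[Theorem 5.1]{hehir}, is as follows. Suppose that $B'$ has full rank, smallest absolute eigenvalue $\lambda_{B'}$, and $\max B'\ge\log n/n$. For $\theta\in\Theta$, adjacency spectral clustering with a fixed $k$-means approximation factor then has $L=O(\max B'/(n\lambda_{B'}^2))$ with probability at least $1-n^{-1}$. For \eqref{eq:target} we have $\max B'=\rho$ and $\lambda_{B'}=\rho t$, which gives the next result.

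\begin{corollary}
In Theorem~\ref{thm:upper}, take $D=n$ and suppose also that $\eps d\le\Lambda$. With probability at least $1-n^{-1}-\eta$, spectral clustering of the output has misclassification
$$
O\Big(\frac{\min\{n,\log(n/\eta)\}}{(\eps d)^2}\Big).
$$
\end{corollary}

The corresponding bound of \citet{hehir} for edge flipping is $O(n/(\eps d)^2)$.

\section{Discussion}
\label{sec:discussion}

The thresholds have a common explanation. By \eqref{eq:onelabel}, no output carries a log-likelihood ratio above $2\eps d$ about one label. In a dense SBM with signal $s$, some node exceeds its typical log-likelihood ratio by about $\sqrt{s\Lambda}$ with probability $\eta$. A closed mechanism must reproduce this exceptional node, which forces it to weaken the signal at every node. An estimator of the labels has no such obligation. At fixed $\eps$ and polynomially small $\eta$, the threshold $\sqrt{\log n}$ for releasing a clusterable SBM consequently lies strictly between those for consistent private clustering and exact recovery.

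Several limitations remain. The lower bounds concern pure DP, and they say nothing about local mechanisms that are not closed. They hold even when $B$ is known, but Algorithm~\ref{alg:main} relies on this knowledge, and Steps 2 and 4 take exponential time as written. We do not know whether the same thresholds can be reached efficiently or with $B$ unknown. Apart from Theorem~\ref{thm:exact}, we have not identified sharp constants.

\section{Proofs of Main Results}
\label{sec:proofs}

\subsection{The Lower Bound}

Let $m=\lfloor(1-k\beta)n/3\rfloor$. For large $n$, we can fix the labels outside any set of at most $2m$ nodes so that every completion lies in $\Theta$. The first lemma shows that an error of $\eta$ for the whole network permits an error of only about $\eta/n$ for one row.

\begin{lemma}
\label{lem:rows}
Let $\M$ be $\eps$--edge DP and $\eta$-closed with target $B'$, and let $a,a',b\in[k]$. Consider any randomized test on $m$ bits. Let $u$ and $v$ be its acceptance probabilities under $\Ber(B'_{ab})^{\otimes m}$ and $\Ber(B'_{a'b})^{\otimes m}$. Then
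$$
u\le Ce^{2h}(v+\eta/n).
$$
\end{lemma}

\begin{proof}
We may assume $a\ne a'$ and $v\le1/2$. Let $r=\min\{m,\lfloor1/(2v)\rfloor\}$, with $r=m$ if $v=0$. Then $\delta=\eta+rv/2\le1/2$ and $1/r\le1/m+4v$. Take disjoint sets $I,J$ of sizes $r,m$. Give $J$ the label $b$, give $I$ independent uniform labels in $\{a,a'\}$, and fix the remaining labels as above.

Flag $i\in I$ if an independent run of the test accepts the output entries $(Z_{ij})_{j\in J}$. Let $X$ and $X'$ count the flagged nodes with labels $a$ and $a'$. Write $\mathbb Q$ for the joint law when $Z=\M(Y)$, and $\mathbb P$ for the joint law when $Z\sim\SBM(\theta,B')$. These laws are within $\eta$ of each other, and $\mathbb P(X'\ge1)\le rv/2$.

Let $E_i$ be the event that $i$ is flagged and no other flagged node has label $a'$. Conditioning on the other labels and on the randomness of the tests, \eqref{eq:onelabel} gives
$$
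\mathbb Q(E_i,\theta_i=a)\le e^{2h}\,\mathbb Q(E_i,\theta_i=a').
$$
Summing over $i\in I$,
\begin{equation}
\label{eq:count}
E_{\mathbb Q}[X\ind{X'=0}]\le e^{2h}\,\mathbb Q(X'=1)\le e^{2h}\delta .
\end{equation}

Under $\mathbb P$, $X$ is binomial with mean $\mu=ru/2$. With $N=1+\mu$ we have $E_{\mathbb P}X^2\le\mu N$. The inequality $\min\{X,N\}\ge X-X^2/(4N)$ then gives $E_{\mathbb P}\min\{X,N\}\ge3\mu/4$. Therefore
$$
E_{\mathbb Q}[X\ind{X'=0}]\ge E_{\mathbb P}[\min\{X,N\}\ind{X'=0}]-N\eta\ge\frac{3\mu}4-N\delta\ge\frac\mu4-\delta .
$$
With \eqref{eq:count}, this yields $u\le16e^{2h}\delta/r\le16e^{2h}(\eta/m+3v/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $h>\Delta$, then $\Delta<\Lambda$ because $h\le\Lambda$, so $\bar D=D$ by \eqref{eq:delta}. In this case $H^2(x,y)\le2|x-y|$ gives $s(B')\le2\bar D$, as required. Since $\bar D\le\Delta^2$, it now suffices to prove $s(B')\le C+C\bar D(h+1)^2/\Delta^2$.

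Fix $x=B'_{ab}$ and $y=B'_{a'b}$. The conclusion of Lemma~\ref{lem:rows} holds for both orders of this pair, and it is preserved when one channel is applied to every bit. If $x+y>1$, complement the bits. This preserves $H^2$ and decreases $\max\{x,y\}$. Now $x+y\le1$, so $H^2(x,y)\le2(\sqrt x-\sqrt y)^2$. Next retain each 1 with probability $1/4$. After renaming, it suffices to bound $m(\sqrt x-\sqrt y)^2$ when $y\le x\le\min\{1/4,D/n\}$.

Put $\mu=mx\le D$. If $\mu\le1$ we are done, so assume $\mu>1$. Let $w=\log\frac{x(1-y)}{y(1-x)}\in[0,\infty]$. Since $y\ge xe^{-w}$,
\begin{equation}
\label{eq:hell}
m(\sqrt x-\sqrt y)^2\le\mu w^2/4 .
\end{equation}
We claim that for every integer $j\in(\mu,m]$,
\begin{equation}
\label{eq:tail}
m\KL(j/m\|x)\le\ell/4\quad\Longrightarrow\quad(j-\mu)w\le C(h+1).
\end{equation}
Use the test that accepts when there are at least $j$ ones. The binomial probability of exactly $j$ ones is at least $(2m)^{-1/2}e^{-m\KL(j/m\|x)}$ \citep[Lemma 4.7.1]{ash}. If $\eta>0$, then $2m\le n\le e^\ell$ gives $u\ge e^{-3\ell/4}$, while $Ce^{2h}\eta/n\le Ce^{-4\ell/5}\le u/2$ for large $n$. So Lemma~\ref{lem:rows} gives $0<u\le2Ce^{2h}v$. The same holds when $\eta=0$, and in particular $y>0$. The likelihood ratio is nondecreasing in the number of ones, and its logarithm at $j$ equals $m\KL(x\|y)+(j-\mu)w$. Thus $u/v\ge e^{(j-\mu)w}$, which proves \eqref{eq:tail}.

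Fix a sufficiently small constant $\kappa\in(0,1/8]$, and consider two cases.

\emph{Case 1: $\Delta\le2\bar D/\kappa$.} Take $j=\lceil\mu+\kappa\sqrt{\mu\Lambda}\rceil$. Since $\mu\le m/4$ and $\Lambda\le n\le Cm$, we have $j\le m$. Bounding the divergence by the $\chi^2$ divergence,
$$
m\KL(j/m\|x)\le\frac{(j-\mu)^2}{\mu(1-x)}\le\frac83(\kappa^2\Lambda+1)\le\frac\ell4 .
$$
Hence $\mu w^2\le C(h+1)^2/\Lambda$. This suffices by \eqref{eq:hell}, because $\Delta^2/\bar D\le2\Lambda/\kappa$.

\emph{Case 2: $\Delta>2\bar D/\kappa$.} Here $\bar D=D$. Put $\alpha=\sqrt{\mu/D}\le1$ and $j=\lceil\kappa\alpha\Delta\rceil$. Since $\kappa\alpha\Delta\ge2\mu>2$, we have $2\mu\le j\le2\kappa\alpha\Delta\le m$. If $\eta>0$, then $j/\mu\le\ell/(\alpha D)$, and so
$$
m\KL(j/m\|x)\le j\log\frac j\mu\le2\kappa\alpha\Delta\log\frac{\ell}{\alpha D}\le2\kappa\Delta\log\frac{e\ell}D\le\frac\ell4 .
$$
If $\eta=0$, the hypothesis of \eqref{eq:tail} is automatic. As $j-\mu\ge\kappa\alpha\Delta/2$, we obtain $\mu w^2\le CD(h+1)^2/\Delta^2$, and \eqref{eq:hell} finishes the proof.
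\end{proof}

\subsection{The Pilot Estimate}

For a symmetric $k\times k$ matrix $A$, let $\dist_A(\theta,\theta')$ be the smallest Hamming distance between $\pi\theta$ and $\theta'$ over permutations $\pi$ that preserve $A$. We abbreviate $\dist=\dist_{B_0}$, which is a metric on the classes $[\theta]$.

\begin{lemma}
\label{lem:sep}
Let $A$ be symmetric with distinct rows, let $n$ be large, and let $\theta,\theta'\in\Theta$. At least $cn\,\dist_A(\theta,\theta')$ pairs $\{i,j\}$ have $A_{\theta_i\theta_j}\ne A_{\theta'_i\theta'_j}$.
\end{lemma}

\begin{proof}
For each $a$, choose $\pi(a)$ so that $I_a=\{i:\theta_i=a,\theta'_i=\pi(a)\}$ has at least $\beta n/k$ nodes. If $A_{ab}\ne A_{\pi(a)\pi(b)}$ for some $a,b$, possibly equal, then $I_a$ and $I_b$ supply $cn^2$ pairs. Otherwise $\pi$ preserves $A$, and it is injective because the rows are distinct. If $\theta'_i\ne\pi(\theta_i)$, the rows indexed by these two labels differ in some column $\pi(b)$. Every $j\in I_b\setminus\{i\}$ then supplies a pair. Each pair is counted at most twice.
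\end{proof}

\begin{lemma}
\label{lem:pilot}
Given the colors, Step 2 of Algorithm~\ref{alg:main} is $1$--edge DP as a function of $Y^\circ$. There is $c_0>0$ such that, for large $n$ and all $\theta,\theta'\in\Theta$,
$$
P_\theta(\hat\theta=\theta')\le e^{-c_0g\,\dist(\theta,\theta')}.
$$
\end{lemma}

\begin{proof}
Adding an edge of color 0 multiplies each likelihood by a number in $[b_0g/n,2g/n]$. Each output probability therefore changes by a factor of at most $(2/b_0)^\lambda\le e$.

We have $Y^\circ\sim\SBM(\theta,B^\circ)$. Given the data, the probability of $\theta'$ is at most the $\lambda$-th power of its likelihood ratio against $\theta$. The expectation of this power factors over pairs. A pair with means $p$ and $p'$ under $\theta$ and $\theta'$ contributes
$$
\tfrac23+\tfrac13\big(p^{1-\lambda}p'^{\lambda}+(1-p)^{1-\lambda}(1-p')^\lambda\big).
$$
This equals 1 if $p=p'$. Otherwise it is at most $1-cg/n$, by the strict weighted AM--GM inequality for the first product and the weak one for the second. Apply Lemma~\ref{lem:sep}.
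\end{proof}

\subsection{From the Network to Noisy Labels}
\label{sec:labelproof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
We take $c_*=\min\{c_0/4,c_1/3\}$, where $c_1$ is defined in \eqref{eq:vote} and does not depend on $c_*$. Note that $g$ is large when $n$ is large.

\emph{Privacy.} The pilot and the two passes read different colors. Within a pass, each node is called at most once, and nodes never return to the pool. A pair is read only when one endpoint is being called, and so is outside the pool, while the other is inside it. Thus no pair is read twice.

Record the colors, the partition, the pilot, all noisy counts, and the other random choices of Step 3. The density of this record given $Y^\circ$ is a product in which each entry of $Y^\circ$ affects at most one factor. That factor belongs to the pilot or to a Laplace count, and it changes by a factor of at most $e$. Hence the record is $1$--edge DP in $Y^\circ$. After thinning, adding an edge to $Y$ multiplies the probability of any event by a number in $[1-\eps/2,\,1+(e-1)\eps/2]\subseteq[e^{-\eps},e^\eps]$.

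\emph{High degree.} Let $g\ge C_*\log n$. For matrices indexed by classes, the norm
$$
\|A\|_*=\max_u\sum_v|A(u,v)|\,e^{c_0g\,\dist(u,v)/2}
$$
is submultiplicative. There are at most $(nk)^j$ classes at distance $j$ from a given class. By Lemma~\ref{lem:pilot}, we can choose $C_*$ so that
$$
\|\mathbf I-T\|_*\le2\,k!\sum_{j\ge1}(nk)^je^{-c_0gj/2}\le\tfrac12 .
$$
Thus $T$ is invertible and $\|T^{-1}-\mathbf I\|_*\le1$. The entries of $K_\gamma$ lie in $[\gamma/k,1]$, and $k/\gamma\le e^{c_0g/2}$. Therefore $\Psi_\xi(v)\le e^{c_0g\,\dist(u,v)/2}\Psi_\xi(u)$, which gives
$$
|(T^{-1}\Psi_\xi)(u)-\Psi_\xi(u)|\le\Psi_\xi(u).
$$
So \eqref{eq:global} is nonnegative. It sums to one over $\xi$ because $T^{-1}\mathbf 1=\mathbf 1$. The probability of releasing $\xi$ is $(TT^{-1}\Psi_\xi)([\theta])=\Psi_\xi([\theta])$, exactly as required.

\emph{Low degree: votes.} From now on, $g<C_*\log n$. Put
$$
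\sigma=\frac\beta{160}\min_{a\ne a'}\max_b|(B_0)_{ab}-(B_0)_{a'b}| .
$$
With probability at least $1-e^{-cn}$, both of the following hold:
\begin{enumerate}
\item[(i)] $\dist(\theta,\hat\theta)\le\sigma n$.
\item[(ii)] For $r=1,2$, every node is joined by color $r$ to at least $\beta n/8$ nodes of each block within $V_r$.
\end{enumerate}
The first follows from Lemma~\ref{lem:pilot} and a union bound over $k^n$ labelings. The second follows from Chernoff's inequality. Condition on colors, a partition and a pilot satisfying (i) and (ii). Replace $\theta$ by the equivalent labeling $\pi\theta$ closest to $\hat\theta$. The unread entries are still independent with means $B^\circ_{\theta_i\theta_j}$.

Call $R$ \emph{admissible} if it contains at least $\beta n/10$ nodes of each block. Then $|R_b|\ge\beta n/20$ for every $b$. The vectors $(|R_b|B^\circ_{ab})_b$, $a\in[k]$, are therefore at least $8\sigma g$ apart in the maximum norm. For $p\in[0,1]^R$, it follows that
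\begin{equation}
\label{eq:vote}
\max_b\Big|\sum_{j\in R_b}p_j-|R_b|B^\circ_{ab}\Big|\le2\sigma g
\quad\Longrightarrow\quad\|\mathcal V_R(p)-\mathbf I(a,\cdot)\|_1\le e^{-c_1g}
\end{equation}
for a constant $c_1>0$. Indeed, a vote other than $a$ requires some $N_b$, whose mean is at most $3g$, to deviate from that mean by at least $2\sigma g$. Bernstein's inequality and the Laplace tail bound this probability.

By (i), the vector $p_j=B^\circ_{a\theta_j}$ satisfies the hypothesis of \eqref{eq:vote} with $\sigma g$ in place of $2\sigma g$. Each sum $\sum_{j\in R_b}\hat p^{\,a}_j$ in \eqref{eq:khat} has independent terms in $[0,2/g]$ and variance at most 2. By Bernstein's inequality, it is within $\sigma g$ of its mean except with probability $2e^{-cg^2}$. Hence, for admissible $R$,
\begin{equation}
\label{eq:near}
\|\mathbf I-K\|_\infty\le e^{-c_1g},\qquad
P\big(\|\mathbf I-\hat K\|_\infty>e^{-c_1g}\big)\le2k^2e^{-cg^2}.
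\end{equation}

\emph{Low degree: one call.} We compare the algorithm with an ideal version that knows $\theta$, defined by induction on the size of the pool. An ideal call first computes a provisional answer by Algorithm~\ref{alg:label}, using ideal subcalls. It then replaces this answer, through a maximal coupling, by a label whose law is exactly $K_\gamma(\theta_i,\cdot)$ given the history at the start of the call. The replacement reads no further entries. We call it a \emph{correction} if it changes the answer. The real and ideal versions can be coupled to agree until the first correction. By successive conditioning, the ideal output $\xi$ has law $K_\gamma^{\otimes n}(\theta,\cdot)$.

Fix the history at the start of an ideal call with admissible $R$. Its vote uses unread entries, so $v\sim K(\theta_i,\cdot)$. Given also these entries, the vote and the sets $S_m$, the subcalls return independent $\gamma$-labels. In an active call, therefore, $\hat K_1,\dots,\hat K_M$ are independent copies of \eqref{eq:khat}, independent of $v$. So $W$ is independent of $v$, and $EW=\sum_{m=1}^M(\mathbf I-K)^m$. The expectation of row $v$ of $(\mathbf I+W)K_\gamma$ is row $\theta_i$ of
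$$
K\sum_{m=0}^M(\mathbf I-K)^mK_\gamma=K_\gamma-(\mathbf I-K)^{M+1}K_\gamma .
$$
Since $M+1\ge cg$, \eqref{eq:near} bounds the norm of the last term by $e^{-cg^2}$.

If every $\|\mathbf I-\hat K_m\|_\infty\le e^{-c_1g}$, then $\|W\|_\infty\le2e^{-c_1g}/\gamma\le\gamma/k$, and $(\mathbf I+W)K_\gamma$ is nonnegative. The default answer 1 is thus used with probability at most $2k^2Me^{-cg^2}$. We always have $\|W\|_\infty\le2^{M+1}/\gamma\le e^{Cg}$. The default therefore changes the expected row by at most $e^{-cg^2}$ in $\ell_1$, after decreasing $c$. We conclude that a call with admissible $R$ is corrected with conditional probability at most $e^{-cg^2}$.

\emph{Low degree: all calls.} By (ii), every $R$ is admissible unless a pass removes more than $\beta n/40$ nodes from its pool. For each node and pass, draw the activity coin in advance, along with $M$ subsets of $[n]$ at rate $g^2/n$. These are revealed and intersected with $R$ if the node is called. Since $\gamma=e^{-c_*g}$, at most $n/g^4$ coins in a pass are active, except with probability $e^{-n/g^4}$. Given such coins, the total size of the corresponding subsets is binomial with mean at most $Mn/g^2\le Cn/g$. It exceeds $\beta n/40$ with probability at most $e^{-cn}$.

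There are at most $2n$ calls. The total error, including the failure of (i) or (ii), is thus at most
$$
2ne^{-cg^2}+2e^{-n/g^4}+3e^{-cn}.
$$
For $C\sqrt{\log n}\le g<C_*\log n$ with $C$ large, this is at most $e^{-c'g^2}$ for a constant $c'>0$. Averaging over the conditioning gives the stated mixture.
\end{proof}

\subsection{From Noisy Labels to a Network}

Inverting $K_\gamma^{\otimes n}$ can amplify a function exponentially in $n$, so positivity must come from the pairwise form of the SBM likelihood. The following induction is of the type used to show that partition functions do not vanish \citep{barvinok}.

\begin{lemma}
\label{lem:positive}
Let $A$ be a finite set of nodes and $\xi\in[k]^A$. Let $\phi_i:[k]\to\mathbb R$ and $\psi_{ij}:[k]^2\to\mathbb R$, with $\psi_{ji}(b,a)=\psi_{ij}(a,b)$, satisfy
\begin{equation}
\label{eq:fields}
\osc\,\phi_i+\sum_{j\in A\setminus\{i\}}\osc\,\psi_{ij}\le\Gamma\qquad(i\in A).
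\end{equation}
If $\gamma e^{2\Gamma}\le1/3$, then
$$
\Xi_A(\phi)=\sum_{x\in[k]^A}\exp\Big(\sum_i\phi_i(x_i)+\sum_{i<j}\psi_{ij}(x_i,x_j)\Big)\prod_{i\in A}K_\gamma^{-1}(\xi_i,x_i)>0 .
$$
\end{lemma}

\begin{proof}
Let $\mu_i(b)$ be the part of the sum with $x_i=b$, divided by $\Xi_A(\phi)$. We prove by induction on $|A|$ that $\Xi_A(\phi)>0$ and $\|\mu_i\|_1\le2$ for all $i\in A$ and all $\phi$ satisfying \eqref{eq:fields}. For empty $A$ the sum equals 1.

Fix $i\in A$, and put $A'=A\setminus\{i\}$ and $\phi^b_j=\phi_j+\psi_{ij}(b,\cdot)$. Then
\begin{equation}
\label{eq:expand}
\Xi_A(\phi)=\sum_bK_\gamma^{-1}(\xi_i,b)\,e^{\phi_i(b)}\,\Xi_{A'}(\phi^b).
\end{equation}
Each $\phi^b$ satisfies \eqref{eq:fields} on $A'$. By convexity, so does the segment from $\phi^{\xi_i}$ to $\phi^b$, and the induction hypothesis applies along it. The derivative of $\log\Xi_{A'}$ along this segment is $\sum_j\langle\mu_j,\phi_j^b-\phi_j^{\xi_i}\rangle$, where the $\mu_j$ are now those of $A'$. Its absolute value is at most $2\sum_j\osc\,\psi_{ij}$. Hence
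$$
0<e^{\phi_i(b)}\Xi_{A'}(\phi^b)\le e^{2\Gamma}e^{\phi_i(\xi_i)}\Xi_{A'}(\phi^{\xi_i}).
$$
In each row of $K_\gamma^{-1}=(\mathbf I-\frac\gamma k\mathbf 1\mathbf 1^T)/(1-\gamma)$, the diagonal entry is positive, and the absolute values of the other entries sum to at most $\gamma$ times it. So the terms of \eqref{eq:expand} with $b\ne\xi_i$ have total absolute value at most one third of the term with $b=\xi_i$. This gives $\Xi_A(\phi)>0$ and $\|\mu_i\|_1\le(4/3)/(2/3)=2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
By construction, $E\,G_Z(\xi)=F_Z(\theta)$. Let $N(\xi)=\sum_Z\max\{-G_Z(\xi),0\}$. Passing from $(G_Z(\xi))_Z$ to its normalized positive part changes it by $2N(\xi)$ in $\ell_1$. The total variation error is therefore at most $E\,N(\xi)$.

Write $\log F_Z(x)=\sum_{i<j}\psi_{ij}(x_i,x_j)$. By \eqref{eq:target}, $\osc\,\psi_{ij}\le2t$ if $Z_{ij}=1$, and $\osc\,\psi_{ij}\le2\rho t$ otherwise. Let $S(Z)$ be the set of nodes whose degree in $Z$ exceeds $12\Delta$. For $i\notin S(Z)$,
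$$
\sum_{j\ne i}\osc\,\psi_{ij}\le2t(12\Delta+\bar D)\le26t\Delta .
$$
Fix $Z$ and write $S=S(Z)$. Separating the labels on $S$,
$$
G_Z(\xi)=\sum_{x\in[k]^S}G_Z^x(\xi_{S^c})\prod_{i\in S}K_\gamma^{-1}(\xi_i,x_i),
\qquad G_Z^x=(K_\gamma^{-1})^{\otimes S^c}F_Z(x,\cdot).
$$
Apply Lemma~\ref{lem:positive} with $A=S^c$ and $\Gamma=26t\Delta$, absorbing the interactions with $S$ into the $\phi_i$. This shows that $G_Z^x>0$. In particular, $G_Z>0$ when $S$ is empty. Moreover, $E\,G_Z^x(\xi_{S^c})=F_Z(x,\theta_{S^c})$. Since $\xi_S$ and $\xi_{S^c}$ are independent,
$$
E|G_Z(\xi)|\le\sum_{x\in[k]^S}a_S(x)F_Z(x,\theta_{S^c}),\qquad a_S(x)=E\prod_{i\in S}|K_\gamma^{-1}(\xi_i,x_i)| .
$$
The weights $a_S$ depend on $Z$ only through $S$, and they sum to at most $\|K_\gamma^{-1}\|_\infty^{|S|}\le2^{|S|}$. Summing over $Z$,
\begin{equation}
\label{eq:negative}
E\,N(\xi)\le\sum_{S\ne\emptyset}2^{|S|}\max_{\theta'\in[k]^n}P_{Z\sim\SBM(\theta',B')}\big(S(Z)=S\big).
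\end{equation}

If $\Delta=n$, the right side is zero. Otherwise $\Delta=\ell/\log(eu)$ with $u=\ell/\bar D\ge1$, and $\Delta/\bar D\ge\sqrt{eu}/2$. The event $S(Z)=S$ requires at least $6\Delta|S|$ edges meeting $S$, and the expected number of such edges is at most $\bar D|S|$. Chernoff's inequality bounds its probability by
$$
\Big(\frac{e\bar D}{6\Delta}\Big)^{6\Delta|S|}\le(eu)^{-3\Delta|S|}=e^{-3\ell|S|}.
$$
Thus \eqref{eq:negative} is at most $\sum_{j\ge1}(2ne^{-3\ell})^j\le4\eta^3/n^2\le\eta/2$.
\end{proof}

\subsection{The Thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\Lambda\ge\log n$, Lemma~\ref{lem:labels} applies, and privacy follows by post-processing. If $g\ge C_*\log n$, the error in that lemma is zero. Otherwise, $h\ge C\sqrt\Lambda$ forces $\Lambda=\ell<n$ for large $n$. The error is then at most $e^{-cg^2}\le e^{-\ell}\le\eta/2$, provided that $C$ is large.

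Take $t=ct_*$ with $c\le\min\{1/2,c_*/208\}$. Then $\gamma e^{52t\Delta}\le e^{-c_*h/4}\le1/3$, so Lemma~\ref{lem:network} applies to each $\pi\theta$. The target \eqref{eq:target} is invariant under all permutations, so $\SBM(\pi\theta,B')=\SBM(\theta,B')$. The two errors add to at most $\eta$. Finally, $\max B'=\rho\le D/n$ and
$$
s(B')\ge n\rho(1-\sqrt{1-t})^2\ge\bar Dt^2/8. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Note that $\bar D\to\infty$. Suppose first that $h\sqrt{\bar D}/\Delta\to\infty$. Then $h/\sqrt\Lambda\to\infty$ by \eqref{eq:delta}, and Theorem~\ref{thm:upper} gives a target with $n\rho t^2\to\infty$. By Lemma~\ref{lem:sep} with $A=\mathbf I_k$, the Hellinger affinity of $\SBM(\theta,B')$ and $\SBM(\theta',B')$ is at most $\exp(-c\rho t^2n^2L(\theta,\theta'))$. This affinity bounds the probability under $\theta$ that $\theta'$ has likelihood at least that of $\theta$. By a union bound over $k^n$ labelings, the maximum likelihood estimator over $\Theta$ has $L\le C/(n\rho t^2)$ with probability at least $1-e^{-n}$. The targets are therefore clusterable.

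Suppose instead that $h\sqrt{\bar D}/\Delta$ is bounded along a subsequence. Since $\Delta\le\ell$ and $\bar D\to\infty$, we eventually have $h\le\ell/10$ along it. Theorem~\ref{thm:lower} then shows that $s(B')$ is bounded there.

Give $m$ nodes independent uniform labels in $\{1,2\}$, and fix the remaining labels with at least $\beta n$ in each block. Whenever $L(\theta,\hat\theta)<\beta/2$, the fixed labels identify the optimal permutation of $\hat\theta$. A consistent estimator would therefore yield $o(n)$ expected errors among the $m$ free nodes. But even with all other labels known, the Bayes error at a free node is at least one quarter of the squared affinity of its two hypotheses. This is at least $\frac14(1-s(B')/(2n))^{2n}$, which is bounded away from zero. Since $m\ge cn$, the targets are not clusterable.
\end{proof}

\end{document}
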